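# When combining controls uniformly improves power in multi-stage association studies: an exact criterion for nested pools under normality

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-stage association study, a variant is declared a hit if it is significant at every stage. Re-using controls makes the effect estimates more precise, but it also correlates them, so thresholds must be tightened. Liley found numerically that the net result is usually a gain in power. This paper determines when a gain can be guaranteed.

The setting is the usual normal model, with any number of stages, a common effect size and nested control pools. A shared-control design *dominates* an independent design if, whatever the thresholds of the latter, it can be calibrated to have the same type-1 error rate, no larger error bounds under bias in the case cohorts, and at least the same power at every effect size. It is shown that this happens if and only if every subset of stages carries at least as much Fisher information as it does in the independent design. The thresholds are constructed in finitely many steps.

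It follows that pooling all controls dominates every way of splitting them, and the smallest sufficient pool has a closed form. Pooling only at the second of two stages dominates exactly when the control-to-case ratio at discovery is at least an explicit multiple, greater than two, of that at replication. Bias in the shared controls is not covered.

## Introduction

Liley [1] compared three ways of running a discovery and replication study. Method A uses separate controls at the two stages. Method B adds the discovery controls to the replication stage, and method C uses all controls at both stages. In methods B and C the replication threshold is tightened to conserve the type-1 error rate. Numerically, method C was almost always more powerful than method A. Method B did best when controls were plentiful at discovery and scarce at replication.

These comparisons depend on the thresholds and on the effect size, which is unknown. This paper asks whether the sample sizes alone can guarantee that sharing is better.

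Related work addresses parts of the question. Lin and Sullivan [2] showed that sharing is more efficient than splitting for a single meta-analytic statistic, which does not require each stage to be significant. Howard et al. [3] proposed stricter critical values to control simultaneous false positives in trials with a common control arm. Dale et al. [4] compared re-use, splitting and subsampling through the variance of the number of errors.

The closest Gaussian comparison inequalities do not settle it either. Slepian's inequality [5] compares vectors with equal variances. Turner and Whitehead [6] proved that the distribution function of an equicorrelated normal maximum crosses that of a single standard normal variable at most once. Fogarty [7] showed that reducing a covariance matrix cannot reduce the probability of a closed convex set of probability at least 1/2. A replication rule requires a small null probability and the whole power curve to be controlled together.

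This paper gives a necessary and sufficient condition, in the normal model with a common effect size, for a class of designs that includes all nested control pools. The proof joins the shared design to an independent one by a finite chain of intermediate designs. Each link changes one threshold to conserve the type-1 error rate, as in [1].

## Results

### Overview of method

There are $K\ge2$ stages, indexed by $[K]=\{1,\dots,K\}$. Stage $i$ recruits $N_i$ cases and $M_i$ controls, and all cohorts are disjoint. The totals are $N$ and $M$. For two stages we also use the notation $(n_0,n_1,n_0',n_1')=(M_1,N_1,M_2,N_2)$ of [1].

Let $X_i$ be the difference in mean genotype between the cases and the controls used at stage $i$, in units of the genotype standard deviation. We assume throughout that $X\sim\mathcal N(\mu,\Sigma)$, with $\Sigma$ known and not depending on $\mu$. Put $h(x,y)=xy/(x+y)$. The three methods extend to $K$ stages as follows.

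| Method | Controls used at stage $i$ | $\Sigma_{ij}$ |
|---|---|---|
| A | those of stage $i$ | $\delta_{ij}/d_i$, where $d_i=h(N_i,M_i)$ |
| B | those of stages $1,\dots,i$ | $\delta_{ij}/N_i+1/(M_1+\dots+M_{\max(i,j)})$ |
| C | all | $\delta_{ij}/N_i+1/M$ |

A hit is declared if $X>c$, meaning that $X_i>c_i$ for all $i$. We write $\Pr_\theta$ when $\mu=\theta\mathbf 1$, so that $\theta$ is the effect size.

Following [1], a cohort with a systematically biased allele frequency is called *aberrant*. If a null variant is aberrant only in the case cohorts outside a set $S$, then $\mu_S=0$ and the other means are arbitrary. The supremum of its false-positive rate is $\Pr_0(X_S>c_S)$.

**Definition.** A design with estimates $X$ *dominates* a design with estimates $X'$ if for every $a\in\mathbb R^K$ there is $c\in\mathbb R^K$ such that

$$\Pr\nolimits_0(X_S>c_S)\le \Pr\nolimits_0(X'_S>a_S)\quad\text{for all } S\subseteq[K],\tag{1}$$

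$$\Pr\nolimits_\theta(X>c)\ge \Pr\nolimits_\theta(X'>a)\quad\text{for all }\theta>0.\tag{2}$$

Letting $\theta\downarrow0$ shows that the two overall type-1 error rates are then equal.

### General properties

The Fisher information about $\theta$ in the stages $S$ is

$$I(S)=\mathbf 1^t\Sigma_S^{-1}\mathbf 1,$$

where $\Sigma_S$ is the covariance of $X_S$. An independent design with covariance $D=\operatorname{diag}(1/d_i)$ has information $d(S)=\sum_{i\in S}d_i$.

Call a positive definite $\Sigma$ *regular* if $\Sigma^{-1}$ has nonpositive off-diagonal entries and positive row sums. Methods B and C are regular for all sample sizes, as is any design with nested control pools (Appendix 1).

**Theorem 1.** *Let $\Sigma$ be regular and $d_1,\dots,d_K>0$. The design with covariance $\Sigma$ dominates the independent design with covariance $D$ if and only if*

$$I(S)\ge d(S)\quad\text{for every }S\subseteq[K].\tag{3}$$

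*(a) If (3) holds, suitable thresholds are obtained by at most $2(K-1)^2$ one-dimensional calibrations. With these thresholds, (2) is strict for every $\theta>0$ unless $\Sigma=D$.*

*(b) If (3) fails, there is a sequence of thresholds and effect sizes along which the power of the independent design tends to 1, while the power of every test based on $X$ that obeys the same error bounds tends to 0.*

Association studies usually accept either direction of effect. They often also require significance of the z-score $z_m$ comparing all cases with all controls. Both features can be retained.

**Proposition 2.** *Let $\Sigma$ be regular and satisfy (3), and let $c$ be as in Theorem 1(a).*

*(a) If $a\ge0$, then $c\ge0$. The rule "$X>c$ or $X<-c$" has the same type-1 error rate as the corresponding independent rule, and at least the same power for every $\theta\ne0$.*

*(b) Suppose both designs use the same dataset, and the independent rule also requires $z_m>g$. There is $g^*\ge g$ such that the rule "$X>c$ and $z_m>g^*$" has the same type-1 error rate and at least the same power for every $\theta>0$. If $a\ge0$ and $g\ge0$, the same holds for the two-sided rules and every $\theta\ne0$.*

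For two-sided rules, the upper bound on error under case aberrance is $2\Pr_0(X_S>c_S)$, as in Table 1 of [1]. By (1), this bound does not increase.

Regularity cannot simply be dropped. Among designs with nonnegative correlations and positive meta-analytic weights, it is exactly what makes (3) sufficient.

**Theorem 3.** *Suppose $\Sigma$ is positive definite with nonnegative entries, and $\Sigma_S^{-1}\mathbf 1>0$ for every nonempty $S$. If $\Sigma$ is not regular, there is an independent design that satisfies (3) but is not dominated.*

### Recommended applications

#### Assumptions

The effect must be the same at every stage, and the shared controls must be unbiased. If separately recruited control cohorts may have different biases, method A gives protection that methods B and C give up [1]. If a single homogeneous cohort is split at random, any bias affects all its parts, so splitting gives no such protection.

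#### Conventional GWAS

**Corollary 4.** *With two stages, method B dominates method A if and only if*

$$\frac{n_0/n_1}{n_0'/n_1'}\ \ge\ 2+\frac{n_0n_1}{n_0^2+n_0n_0'+n_0'n_1}.\tag{4}$$

*In that case it suffices to keep the discovery threshold and adjust the replication threshold to conserve the type-1 error rate.*

The adjusted threshold is the value $\beta^*$ of [1] when no meta-analytic threshold is used. Table 1 applies (4) to three examples from that paper. Method B never dominates when the two stages have equal control-to-case ratios.

#### Prospective study design

**Corollary 5.** *For any number of stages and any sample sizes, method C dominates method A, with strictly greater power for every $\theta>0$.*

*More precisely, order the stages by decreasing $M_i/N_i$. Method C with the same cases and a pool of $M'$ controls dominates method A if and only if*

$$M'\ \ge\ M^*=\max_{1\le k\le K}\left(\frac1{d_1+\dots+d_k}-\frac1{N_1+\dots+N_k}\right)^{-1}.$$

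*Moreover $M^*\le M$, with equality exactly when all the ratios $M_i/N_i$ are equal.*

**Table 1.** Designs considered in [1]. The values of $M^*$ are rounded up and refer to rules without a meta-analytic threshold.

| Study | $(n_0,n_1,n_0',n_1')$ | Left, right sides of (4) | B dominates A | $M$ | $M^*$ |
|---|---|---|---|---|---|
| Rheumatoid arthritis | (20169, 5539, 8806, 6768) | 2.80, 2.18 | yes | 28975 | 24326 |
| Constructed example | (15000, 5000, 5000, 5000) | 3.00, 2.23 | yes | 20000 | 16667 |
| Fronto-temporal dementia | (4308, 2154, 5094, 1372) | 0.54, 2.18 | no | 9402 | 8795 |

#### Calibration of method C

In [1], method C keeps the discovery p-value threshold of method A. A guarantee can require both thresholds to move.

Let $z_\alpha,z_\beta$ be the z-score thresholds of method A. Let $\Lambda_\rho(x,y)$ be the probability that two standard normal variables with correlation $\rho$ exceed $x$ and $y$ respectively. Write $\rho_{cs}$ for the correlation between the two stages under method C. Put $I_1=h(n_1,M)$, $J=h(N,M)$ and

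$$\rho^\dagger=\max\left\{0,\ \frac{\sqrt{I_1d_2}-\sqrt{(J-I_1)(J-d_2)}}{J}\right\}.$$

**Proposition 6.** *Let $K=2$, with no meta-analytic threshold.*

*(a) Method C satisfies (1) and (2) relative to method A with the z-score thresholds $x,y$ defined successively by*

$$\Lambda_0(z_\alpha,z_\beta)=\Lambda_{\rho^\dagger}(x,z_\beta)=\Lambda_{\rho_{cs}}(x,y).$$

*(b) Suppose $n_0/n_1=n_0'/n_1'$, and method C instead conserves the type-1 error rate with $x=z_\alpha$. Along some sequence of thresholds and effect sizes, its power tends to 0 while that of method A tends to 1.*

*(c) Method C dominates method B.*

For four cohorts of equal size, $\rho^\dagger\approx0.169$ and $\rho_{cs}=1/3$. When $\rho^\dagger=0$, part (a) is the calibration of [1].

#### Partial replication

Case and control labels can be exchanged in Corollary 5. Testing one unbiased case cohort against each of $K$ independent control cohorts therefore dominates every division of the cases among them. The error bounds now refer to aberrance in the control cohorts. With the new thresholds, the advantage that [1] observed in almost all two-stage examples holds for all sample sizes and all $K$.

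## Discussion

For regular designs, a comparison of power curves over all thresholds reduces to finitely many inequalities between sample sizes. The inequalities involve every subset of stages because the error bounds require each subset to supply evidence on its own.

The results are exact in the normal model, which is an approximation for allele counts. The counterexamples use increasingly stringent thresholds, so a design that fails (3) may still be useful at particular thresholds and effect sizes. No general criterion is given here for non-regular designs, or for comparing two designs that both share samples.

## Methods

### Definitions

Write $\Omega=\Sigma^{-1}$, $w=\Omega\mathbf 1$ and $V=w^tX$. The likelihood ratio of $\Pr_\theta$ to $\Pr_0$ is

$$\exp\{\theta V-\theta^2I([K])/2\}.\tag{5}$$

We write $E(Z;A)$ for $E(Z1_A)$, and $N(S)$, $M(S)$ for sums over $S$. By convention $I(\emptyset)=0$.

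Distinct stages $i,j$ are *neighbours* if $\Omega_{ij}<0$. A stage with no neighbour is *isolated*. A set $S$ is *tight* if $I(S)=d(S)$, and $\mathcal T_i$ denotes the family of tight sets containing $i$.

### Construction of thresholds

For neighbours $i,j$, an *$(i,j)$-step* replaces $X$ by the vector $Y$ defined by

$$X_i=(1-\lambda)Y_i+\lambda Y_j,\qquad X_k=Y_k\quad(k\ne i),\tag{6}$$

where $0<\lambda\le-\Omega_{ij}/\Omega_{ii}$. This upper limit is less than 1, by regularity. Under $\Pr_\theta$, $Y$ also has mean $\theta\mathbf 1$. These steps are analogous to the T-transforms of majorisation theory [8].

Under (3), Appendix 3 constructs a chain of steps $X=X^{(0)},\dots,X^{(r)}$ with $r\le2(K-1)^2$. The last vector has independent coordinates, with variances $1/d_i^*\le1/d_i$. The chain depends only on $\Sigma$ and $d$.

Give $X^{(r)}$ the thresholds $b_i=a_i\sqrt{d_i/d_i^*}$, which have the same p-values as the original thresholds. Then traverse the chain backwards. At each step, change only the threshold of the altered coordinate, choosing it to conserve the overall type-1 error rate. The result is $c$.

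### Study sizes

*Proof of Corollary 4.* Method B has $I(\{1\})=d_1$ and $I(\{2\})>d_2$, so only $S=\{1,2\}$ needs checking in (3). Take the $(2,1)$-step with $\lambda=\Sigma_{12}/\Sigma_{11}=d_1/M$. Then $Y_2$ is independent of $X_1$ and has information

$$d_2^*=\frac{(1-\lambda)^2}{1/n_1'+(1-\lambda)/M}.$$

Thus (3) is equivalent to $d_2^*\ge d_2$, or

$$(1-\lambda)\left(\frac{1-\lambda}{n_0'}-\frac1M\right)\ge\frac{\lambda(2-\lambda)}{n_1'}.$$

Since $n_0-d_1=d_1n_0/n_1$, the large bracket equals $\lambda n_0/(n_1n_0')$. The inequality becomes $n_0n_1'/(n_1n_0')\ge2+\lambda/(1-\lambda)$, which is (4). The chain has a single step, and it alters only the second threshold. ∎

*Proof of Corollary 5.* By Appendix 1, method C with $M'$ controls has $I(S)=h(N(S),M')$. We use

$$h(x,y)=\min_{0\le t\le1}\{xt^2+y(1-t)^2\},$$

whose unique minimiser is $y/(x+y)$. Summing over $S$ gives $d(S)\le h(N(S),M(S))\le h(N(S),M)$, so (3) holds when $M'=M$. For nonempty $S$, equality holds throughout exactly when $S=[K]$ and all the minimisers coincide.

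For general $M'$, condition (3) says that

$$\sum_{i\in S}(d_i-N_it^2)\le M'(1-t)^2\quad\text{for all }S\text{ and all }t\in[0,1].$$

For fixed $t$, the left side is maximised by $S=\{i:d_i/N_i>t^2\}$. This is an initial segment in the stated order. It therefore suffices to check (3) on initial segments, which gives $M^*$. ∎

## Appendices

### 1. Covariance due to nested control pools

Regularity of nested designs is a case of a known property of ultrametric matrices [9]. A direct argument is short. If $\Sigma$ is regular with total information $I$, and $\tau\ge0$, then

$$(\Sigma+\tau\mathbf 1\mathbf 1^t)^{-1}=\Omega-\frac{\tau ww^t}{1+\tau I}.$$

The off-diagonal entries are nonpositive and the row sums are $w/(1+\tau I)>0$. So the new matrix is regular, with total information $I/(1+\tau I)$. Starting from $\operatorname{diag}(1/N_i)$, or from any principal submatrix of it, this covers method C.

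For nested pools of sizes $m_1\le\dots\le m_K$, build the covariance one stage at a time. At stage $k$, append an independent coordinate of variance $1/N_k$. Then add $(1/m_k-1/m_{k+1})\mathbf 1\mathbf 1^t$, where $1/m_{K+1}=0$. Both operations preserve regularity, and the result has entries $\delta_{ij}/N_i+1/m_{\max(i,j)}$.

### 2. Effect of one step

We use the Holley–Preston inequality [10, 11]. Let $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. If probability densities $q,q'$ on $\mathbb R^n$ satisfy

$$q(x)q'(y)\le q(x\wedge y)q'(x\vee y)\quad\text{for all }x,y,\tag{7}$$

then $\int fq\le\int fq'$ for every nonnegative, coordinatewise nondecreasing $f$.

In this appendix, expectations are under $\Pr_0$. Functions $f$ are nonnegative and grow at most exponentially.

**Lemma 1.** *Let $X$ have regular covariance, and let $U\subseteq[K]$ be nonempty with complement $\bar U$. For $R\subseteq\bar U$ put $O_R=\{X_R>c_R\}$, and put $O=O_{\bar U}$. Let $\psi=\psi(X_U)$ be bounded, with $E(\psi;O)=0$. Suppose that for some $u_0$,*

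$$\psi(u)>0\ \Rightarrow\ u\ge u_0,\qquad \psi(u)<0\ \Rightarrow\ u\le u_0.$$

*Then $E(\psi;O_R)\le0$ for every $R\subseteq\bar U$, and $E(\psi f(X);O)\ge0$ for every nondecreasing $f$. The last inequality is strict if $f$ is strictly increasing in each coordinate and $\Pr_0(\psi\ne0)>0$.*

*Proof.* Since $\Omega_{kl}\le0$ for $k\ne l$, the density $p$ of $X$ satisfies $p(x)p(y)\le p(x\wedge y)p(x\vee y)$. So does $p1_{O_R}$. For $u\le u'$, the conditional densities of $X_{\bar U}$ given $(X_U=u,O_R)$ and given $(X_U=u',O_R)$ therefore satisfy (7). It follows that

$$F(u)=E(f(X)\mid X_U=u,O),\qquad G(u)=\Pr\nolimits_0(O\mid X_U=u,O_R)>0$$

are nondecreasing. Using $E(\psi;O)=0$,

$$E(\psi f(X);O)=E\big(\psi\,\{F(X_U)-F(u_0)\};O\big)\ge0,$$

$$E(\psi;O_R)=E\left(\psi\left\{\frac1{G(X_U)}-\frac1{G(u_0)}\right\};O\right)\le0,$$

because each integrand has the stated sign everywhere. If $f$ is strictly increasing then so is $F$, which gives strictness. ∎

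**Lemma 2.** *Let $X$ have regular covariance, and define $Y$ by (6). For any $b\in\mathbb R^K$ there is a unique $c$ with $c_k=b_k$ for $k\ne i$ and $\Pr_0(X>c)=\Pr_0(Y>b)$. For every $S$ and every nondecreasing $f$,*

$$\Pr\nolimits_0(X_S>c_S)\le\Pr\nolimits_0(Y_S>b_S),\qquad E(f(X);X>c)\ge E(f(X);Y>b).$$

*The second inequality is strict if $f$ is strictly increasing in each coordinate.*

*Proof.* As $c_i$ increases, $\Pr_0(X>c)$ decreases continuously and strictly from $\Pr_0(Y_k>b_k\text{ for all }k\ne i)$ to 0. This gives existence and uniqueness.

Put $t=\{c_i-(1-\lambda)b_i\}/\lambda$. Then $Y_i>b_i$ is equivalent to $X_i>c_i+\lambda(X_j-t)$. Define

$$\psi_0=1\{X_i>c_i\}-1\{Y_i>b_i\},\qquad \psi=\psi_0\,1\{X_j>c_j\}.$$

If $\psi_0=1$, then $X_i>c_i$ and $X_j>t$. If $\psi_0=-1$, then $X_i\le c_i$ and $X_j<t$. Take $U=\{i,j\}$ and $u_0=(c_i,t)$. The choice of $c_i$ gives $E(\psi;O)=0$, so Lemma 1 applies.

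The event $\{\psi=1\}\cap O$ contains a nonempty open set and so has positive probability. Lemma 1 now gives the assertions about $f$.

Since $E(\psi;O)=0$, the event $\{\psi=-1\}$ is also nonempty. This forces $t>c_j$. Hence $\psi_0\le0$ wherever $X_j\le c_j$, and so $\psi_0\le\psi$ everywhere.

If $i\notin S$, the two probabilities for $S$ are equal. If $i\in S$, put $R=S\setminus U$. Their difference is $E(\psi;O_R)$ when $j\in S$, and $E(\psi_0;O_R)\le E(\psi;O_R)$ when $j\notin S$. Both are nonpositive by Lemma 1. ∎

### 3. Reduction to an independent design

For regular $\Sigma$, the function $I$ is a discrete capacity. Submodularity of such capacities is classical [12], and the use of tight sets follows the theory of polymatroids [13]. We need a consequence of strict submodularity.

**Lemma 3.** *If $\Sigma$ is regular, (3) holds, and $i,j$ are neighbours, then $\mathcal T_i\subseteq\mathcal T_j$ or $\mathcal T_j\subseteq\mathcal T_i$.*

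*Proof.* Put $Q(u)=u^t\Omega u$. The Schur complement formula gives

$$I(S)=\min\{Q(u):u_S=\mathbf 1\}.\tag{8}$$

For $k\notin S$, the minimiser satisfies

$$w_ku_k+\sum_{l\ne k}(-\Omega_{kl})(u_k-u_l)=0.$$

If the largest coordinate outside $S$ were at least 1, the left side would be positive at that coordinate. Hence $u_k<1$ for all $k\notin S$.

Suppose that $S,S'$ are tight, with $i\in S\setminus S'$ and $j\in S'\setminus S$. Let $u,v$ be their minimisers, and put $p=(u-v)_+$ and $q=(v-u)_+$. These vectors have disjoint supports, and $p_i,q_j>0$. Therefore

$$Q(u)+Q(v)-Q(u\vee v)-Q(u\wedge v)=-2p^t\Omega q>0.$$

Now $u\vee v$ equals 1 on $S\cup S'$, and $u\wedge v$ equals 1 on $S\cap S'$. By (8) and (3),

$$d(S)+d(S')>I(S\cup S')+I(S\cap S')\ge d(S)+d(S'),$$

a contradiction. ∎

**Lemma 4.** *If $\Sigma$ is regular and (3) holds, at most $2(K-1)^2$ steps lead to a design with diagonal covariance. Every design along the way is regular, satisfies (3), and has the same statistic $V$.*

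*Proof.* Write (6) as $X=WY$, noting that $W\mathbf 1=\mathbf 1$. The inverse covariance of $Y$ is $\tilde\Omega=W^t\Omega W$. For $k,l\notin\{i,j\}$,

$$\tilde\Omega_{ij}=(1-\lambda)(\Omega_{ij}+\lambda\Omega_{ii}),\qquad \tilde\Omega_{ik}=(1-\lambda)\Omega_{ik},$$

$$\tilde\Omega_{jk}=\Omega_{jk}+\lambda\Omega_{ik},\qquad \tilde\Omega_{kl}=\Omega_{kl}.$$

Its row sums are $\tilde w=W^tw>0$, and $\tilde w^tY=V$. Thus a step preserves regularity and $V$. It gives $i$ no new neighbour, and isolated stages remain isolated. At $\lambda=-\Omega_{ij}/\Omega_{ii}$, stages $i$ and $j$ cease to be neighbours.

If $i\notin S$, then $Y_S=X_S$. If $i,j\in S$, then $Y_S$ is an invertible linear function of $X_S$. So $I(S)$ can change only when $i\in S$ and $j\notin S$.

When $\mathcal T_i\subseteq\mathcal T_j$, no such set is tight. We may then increase $\lambda$ from 0 until either $i,j$ cease to be neighbours or one of these sets becomes tight. Call this a *maximal step*. It preserves (3), and all tight sets remain tight.

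Proceed in rounds. At the start of a round, choose a non-isolated stage $i$ with $|\mathcal T_i|$ smallest. By Lemma 3,

$$\mathcal T_i\subseteq\mathcal T_k\quad\text{for every neighbour }k\text{ of }i.\tag{9}$$

While $i$ has a neighbour and (9) holds, make a maximal step with one of its neighbours. Each step either removes a neighbour of $i$ or makes (9) fail. A round therefore has at most $K-1$ steps.

At most $K-1$ rounds end by isolating $i$. In any other round, (9) fails for some remaining neighbour $k$. Lemma 3 then gives $\mathcal T_k\subsetneq\mathcal T_i$ at the end of the round. Since tight sets remain tight, $\mathcal T_k\subseteq\mathcal T_i$ also held at the start. As $k$ was already a neighbour, (9) shows that the two families were equal at the start.

Such a round therefore strictly refines the partition of stages according to their families of tight sets. This partition never becomes coarser, so there are at most $K-1$ such rounds. After at most $2(K-1)$ rounds in all, every stage is isolated and the covariance is diagonal. ∎

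### 4. Proof of Theorem 1

*Sufficiency and (a).* Take the chain from Lemma 4 and construct $b$ and $c$ as in the Methods. Condition (3) for singletons gives $d_i^*\ge d_i$.

The rule $X^{(r)}>b$ has the same null probability as $X'>a$ on every subset of stages. Applying Lemma 2 at each step gives (1).

The statistic $V$ is strictly increasing in every coordinate of each vector in the chain. Lemma 2 therefore also gives

$$E_0(f(V);X>c)\ge E_0(f(V);X^{(r)}>b)\tag{10}$$

for nonnegative nondecreasing $f$ of at most exponential growth. Take $f$ to be the likelihood ratio (5), and put $z_i=a_i\sqrt{d_i}$. For $\theta>0$,

$$\Pr\nolimits_\theta(X>c)\ \ge\ \prod_i\Phi\big(\theta\sqrt{d_i^*}-z_i\big)\ \ge\ \prod_i\Phi\big(\theta\sqrt{d_i}-z_i\big)=\Pr\nolimits_\theta(X'>a).$$

The first inequality is strict if $r\ge1$, and the second is strict if $d^*\ne d$. If neither holds, then $\Sigma=D$. This argument applies to any chain of steps ending in an independent design with $d^*\ge d$.

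*Necessity and (b).* Suppose $I(S)<d(S)$, and choose $s>1$ with $s^2I(S)<d(S)$. Set $a_i=L$ on $S$ and $a_i=0$ elsewhere, and take $\theta=sL$. As $L\to\infty$, the power of the independent design tends to 1. Its error bound for $S$ is at most $\varepsilon_L=e^{-L^2d(S)/2}$.

Let $u$ be the minimiser in (8). The mean $\mu=\theta(\mathbf 1-u)$ has $\mu_S=0$ and lies at Mahalanobis distance $\theta\sqrt{I(S)}$ from $\theta\mathbf 1$. By the Neyman–Pearson lemma, a test with rejection probability at most $\varepsilon_L$ at $\mu$ has power at most

$$\Phi\big(sL\sqrt{I(S)}+\Phi^{-1}(\varepsilon_L)\big).$$

This tends to 0, since $\Phi^{-1}(\varepsilon_L)\sim-L\sqrt{d(S)}$. ∎

### 5. Two-sided and meta-analytic thresholds

*Proof of Proposition 2.* (a) Applying (1) to singletons gives $c\ge0$. The two directions are then disjoint events, so both type-1 error rates are doubled.

By symmetry and (5), the two-sided power is

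$$2e^{-\theta^2I([K])/2}E_0(\cosh(\theta V);X>c).$$

We have $V>0$ on both events in (10). Taking $f(v)=\cosh(\theta v_+)$ shows that this power is at least

$$\prod_i\Phi(s_i-z_i)+\prod_i\Phi(-s_i-z_i),\qquad s_i=|\theta|\sqrt{d_i^*}.$$

For $s,z\ge0$ this expression is nondecreasing in each $s_i$, because $\Phi'(s_i-z_i)\ge\Phi'(-s_i-z_i)$ and $\Phi(s_k-z_k)\ge\Phi(-s_k-z_k)$. Replacing $d^*$ by $d$ proves (a).

(b) Put $J=h(N,M)$ and $T=\sqrt J z_m$. Then $T\sim\mathcal N(\theta J,J)$, and $T$ has covariance $J(1/N+1/M)=1$ with every stage estimate in either design. For the estimates together with $T$, the likelihood ratio is thus $e^{\theta T-\theta^2J/2}$.

The variable $T-V$ is uncorrelated with $X$, and hence independent of it. Taking $f(v)=\Pr_0(T-V>t-v)$ in (10) gives

$$\Pr\nolimits_0(X>c,\,T>t)\ge\Pr\nolimits_0(X^{(r)}>b,\,T>t).$$

Each $X_i^{(r)}$ is a linear combination of the $X_k$ with coefficients summing to 1. Its correlation with $T$ is therefore $\sqrt{d_i^*/J}$, whereas that of $X_i'$ is $\sqrt{d_i/J}$.

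Slepian's inequality [5] states that increasing the correlations of a centred normal vector, with variances fixed, cannot decrease any upper orthant probability. Applied to the standardised variables, it gives

$$H(t):=\Pr\nolimits_0(X>c,\,T>t)\ \ge\ \Pr\nolimits_0(X'>a,\,T>t)=:H_A(t)$$

for all $t$. Put $t_0=g\sqrt J$. By continuity, choose $t^*\ge t_0$ with $H(t^*)=H_A(t_0)$, and set $g^*=t^*/\sqrt J$. Then

$$H(\max(t,t^*))\ge H_A(\max(t,t_0))\quad\text{for all }t.$$

So the two rules have equal type-1 error rates, and the null law of $T$ given a hit is stochastically larger for the shared design. Integrating $e^{\theta T}$ proves the one-sided claim. If $a\ge0$ and $g\ge0$, the two directions are disjoint and both laws lie on $[0,\infty)$. Integrating $\cosh(\theta T)$ then proves the two-sided claim. ∎

### 6. Method C with two stages

Here and in Appendix 7 we use an elementary bound. For fixed $v$, if $c_S\le Lv+O(1)$ as $L\to\infty$, then integrating the density over a unit cube gives

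$$\Pr\nolimits_0(X_S>c_S)\ge\exp\{-L^2v^t\Sigma_S^{-1}v/2-O(L)\}.\tag{11}$$

*Proof of Proposition 6.* (a) As $\lambda$ runs over its range in a $(2,1)$-step, the information in $Y_2$ changes continuously from $h(n_1',M)>d_2$ to $J-I_1$. At the endpoint the coordinates are independent. If $J-I_1\ge d_2$, this single step suffices, and $\rho^\dagger=0$.

Otherwise, stop when $Y_2$ has information $d_2$. The estimate $V/J$ is a weighted average of $X_1$ and $Y_2$ with positive weights. Their deviations from $V/J$ are independent of $V$ and are negative multiples of each other. Hence

$$\operatorname{cov}(X_1,Y_2)=\frac1J-\sqrt{\left(\frac1{I_1}-\frac1J\right)\left(\frac1{d_2}-\frac1J\right)},$$

and their correlation is $\rho^\dagger$. A further $(1,2)$-step gives independent coordinates with informations $J-d_2\ge d_1$ and $d_2$. Traversing this chain backwards gives the stated equations.

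(b) Equal ratios give $d_1+d_2=J$. Take $a=(L,L)$, so that method A has type-1 error rate at most $e^{-L^2J/2}$. Keeping the discovery p-value threshold gives $c_1=L\sqrt{d_1/I_1}$, where $d_1<I_1$.

Since $\mathbf 1^t\Omega\mathbf 1=J$ and $w_1>0$, we can choose $\varepsilon,\delta>0$ such that $v=(1-\varepsilon,1+2\delta)$ satisfies $v^t\Omega v<J$ and $c_1\le Lv_1$. By (11), conserving the type-1 error rate forces $c_2>(1+2\delta)L$ for large $L$. At $\theta=(1+\delta)L$, the powers of methods C and A tend to 0 and 1 respectively.

(c) Let $X$ be the estimates of method C. Those of method B have the law of $(X_1+\sigma\xi,X_2)$, where $\sigma^2=1/n_0-1/M$ and $\xi$ is an independent standard normal variable. Given thresholds $a$ for method B, take $c_2=a_2$ and choose $c_1$ to conserve the type-1 error rate. Apply Lemma 1 with $U=\{1\}$, $u_0=c_1$ and

$$\psi(u)=1\{u>c_1\}-\Phi((u-a_1)/\sigma).$$

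Taking $R=\emptyset$ gives (1) for $S=\{1\}$, and the other cases of (1) are equalities. Taking $f$ to be (5) gives (2). ∎

### 7. Designs that are not regular

*Proof of Theorem 3.* Write $w^S=\Sigma_S^{-1}\mathbf 1>0$. For $k\in S$, the residual of $X_k$ after regression on the other coordinates in $S$ is a positive multiple of $(\Sigma_S^{-1}X_S)_k$. After standardisation it has mean $\theta x$ with $x>0$, and $I(S)-I(S\setminus\{k\})=x^2$. In particular, $I$ is strictly increasing.

Choose $i\ne j$ with $\Omega_{ij}>0$, and put $R=[K]\setminus\{i,j\}$. This set is nonempty because $\Sigma$ has nonnegative entries. The standardised residuals of $X_i$ and $X_j$ on $X_R$ have means $\theta x,\theta y$ with $x,y>0$, and correlation $-\rho<0$. Thus

$$I([K])-I(R)=\frac{x^2+y^2+2\rho xy}{1-\rho^2}>x^2+y^2,$$

which gives

$$I(R\cup\{i\})+I(R\cup\{j\})-I(R)<I([K]).\tag{12}$$

*Choice of $d$.* Set $d_k=w_k^R$ on $R$, so that $R$ is tight. For nonempty $S\subseteq R$, let $v$ equal $w^R$ on $S$ and 0 on $R\setminus S$. Nonnegativity of the entries and the Cauchy–Schwarz inequality give

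$$d(S)=v^t\Sigma_Rw^R\ge v^t\Sigma_Rv\ge d(S)^2/I(S).$$

So (3) holds within $R$. With $d_i=d_j=0$, it is strict on every set meeting $\{i,j\}$. Increase both values slightly, then increase each in turn as far as (3) allows. Now $d>0$, and every stage lies in a tight set. By (12),

$$d([K])=d(R\cup\{i\})+d(R\cup\{j\})-d(R)<I([K]).$$

*Failure of domination.* Take $a=L\mathbf 1$, and suppose that $c=c(L)$ satisfies (1) and (2). At $\theta=L$ the power must be at least $2^{-K}$, so $c_k\le L+O(1)$ for all $k$.

Fix $k$ and a tight set $S$ containing it. By (1), $\Pr_0(X_S>c_S)\le e^{-L^2I(S)/2}$. Since $w_k^S>0$, the vector $v=\mathbf 1-\varepsilon e_k$ satisfies $v^t\Sigma_S^{-1}v<I(S)$ for all small $\varepsilon>0$. By (11), $c_k>(1-\varepsilon)L$ for large $L$. Hence $c=L\mathbf 1+o(L)$, and

$$\Pr\nolimits_0(X>c)\le\Pr\nolimits_0(V>w^tc)=\exp\{-L^2I([K])/2+o(L^2)\}.$$

For large $L$ this is smaller than $\Pr_0(X'>a)=\exp\{-L^2d([K])/2+o(L^2)\}$. This contradicts (2) as $\theta\downarrow0$. ∎

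Such designs do arise from sharing controls. Let two stages use disjoint pools, and let a third use their union. Then $\Omega_{12}=\Sigma_{13}\Sigma_{23}/\det\Sigma>0$. If the pools are large enough relative to the case cohorts, $\Sigma$ is close to diagonal and every $w^S$ is positive, so Theorem 3 applies.
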